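# THE BIAS OF DELETED ESTIMATES OF THE BAYES RISK FOR STABLE RULES

Claude

*Autonomous unpublished manuscript*

> Call a two-class decision rule, possibly randomized, $c$-stable if it is symmetric in the observations and if, for all prior probabilities and continuous class densities, an $(n+1)$st observation changes its decision with probability at most $c/(n+1)$. The nearest neighbor rule is $\frac12$-stable, and the limit of its deleted estimate can exceed the Bayes risk $R^*$ by $R^*(1-2R^*)$. We give an explicit function $\Phi_c$ such that, for each $c$-stable rule and each value of $R^*$, some distribution makes the upper limit of the bias at least $\Phi_c(R^*)$. For $c\ge1$, a single randomized $c$-stable rule has limiting bias at most $\Phi_c(R^*)$ for every distribution. For $c<1$ the same is shown when $R^*$ is small enough. As $r\to0$, $\Phi_c(r)\sim r^2/(4c)$. Under a linear margin condition with constant $\kappa$, a randomized $c$-stable rule removes the limiting bias if $c\ge e\kappa+(e-1)/4$, and none does if $c<\kappa$.

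Let $X$ be a random vector in $\mathbb R^m$ with label $\theta\in\{0,1\}$, and let $\eta(x)=P[\theta=1\mid X=x]$. The odds in favor of the Bayes decision and the Bayes risk are

$$T(x)=\frac{\max\{\eta(x),1-\eta(x)\}}{\min\{\eta(x),1-\eta(x)\}}\in[1,\infty],\qquad R^*=E\,\frac1{1+T(X)}.$$

The distribution of $(X,\theta)$ will be called *regular* if $X$ has a continuous density given each label.

A rule $\{\delta_n\}$ produces an estimate $\theta(n)$ of $\theta$ from $X$ and independent copies $(X_1,\theta_1),\dots,(X_n,\theta_n)$ of $(X,\theta)$. To allow randomization, we let each vector carry an independent uniform variable on $[0,1]$, the one attached to $X$ being $U$. The rule is *symmetric* if the order of the $n$ observations does not affect it. Put

$$L_n=P[\theta(n)\ne\theta\mid\text{the }n\text{ observations}],\qquad \beta_n=P[\theta(n)\ne\theta(n+1)].$$

Classify each $X_j$ by applying $\delta_{n-1}$ to the other observations, and let $S_n$ count the errors. Then $S_n/n$ is the deleted estimate of Cover [2]. As an estimate of $R^*$ it has bias $EL_{n-1}-R^*$.

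Wagner [14] proved that $S_n/n\to R$ in probability for a symmetric rule if $L_n\to R$ in probability and $\beta_n\to0$. He gave two examples. The nearest neighbor rule has $\beta_n\le1/(n+1)$, but its $R$ can be as large as $2R^*(1-R^*)$ [3]. A window rule has $R=R^*$, but for it he showed only that $\beta_n\to0$. The size of $\beta_n$ matters because, for every symmetric rule and $n\ge2$,

$$E(S_n/n-L_n)^2\le 1/n+6\beta_{n-1}\tag{1}$$

(Rogers and Wagner [10]; see [6, Theorem 24.2]).

We ask how far the merits of the two examples can be combined. Call a symmetric rule *$c$-stable* if

$$\beta_n\le c/(n+1)\tag{2}$$

for all $n\ge1$ and all regular distributions. How close to $R^*$ can the deleted estimate of such a rule be guaranteed to come?

The best earlier answer that we know comes from the $k$-nearest neighbor rule. Its $c$ is of order $k^{1/2}$ (Devroye and Wagner [7]), and its risk is at most $R^*(1+O(k^{-1/2}))$ (Devroye [5]). This gives a limiting bias $O(R^*/c)$. The accuracy lost through stability has also been studied in other settings: by Dagan and Feldman [4] for uniformly stable randomized predictions over VC classes, by Ullah et al. [13] for convex risk minimization, and by Chakraborty, Luo and Barber [1] for means and regression functions. Those constraints are imposed on every data set, whereas (2) is an average. Sun, Qiao and Cheng [12] balance risk against the disagreement between classifiers built from two independent samples. The lower bounds of Nachum, Urbanke and Weinberger [9] concern the estimation of $L_n$. None of these results determines the least risk compatible with (2) as a function of $R^*$.

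For $1\le T\le q$ let

$$G(T,q)=\log\frac{2T}{1+T}+\frac qT\log\frac{1+T}2 .\tag{3}$$

Put $\Phi_c(0)=0$ and, for $0<r\le\frac12$,

$$\Phi_c(r)=\frac r2\max_{1\le T\le q}(T-1)\bigl(1-cG(T,q)\bigr),\qquad q=\frac{1-r}r.\tag{4}$$

We shall see that, for fixed $c$,

$$\Phi_c(r)=\frac{r^2}{4c}+O(r^3)\qquad(r\to0).\tag{5}$$

Say that a rule *has limiting risk $R$* if, for every distribution, $L_n$ converges in probability to a constant $R$ depending on that distribution.

**THEOREM 1.** *Let $c>0$.*

(a) *For every $c$-stable rule and every $r\in(0,\frac12]$, there is a regular distribution with $R^*=r$ and*
$$\limsup_n EL_n\ge r+\Phi_c(r).$$

(b) *If $c\ge1$, there is a randomized $c$-stable rule with limiting risk $R$ such that, for every distribution,*
$$R\le R^*+\Phi_c(R^*).\tag{6}$$

(c) *For every $c>0$, there are a number $r_c>0$ and a randomized $c$-stable rule with limiting risk $R$ such that (6) holds whenever $R^*\le r_c$. For every distribution this rule satisfies*
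$$R-R^*\le\Delta_c:=\tfrac12\max_{s\ge0}(1-cs)\tanh(s/2).$$
*If $c\ge\frac12$, its $R$ never exceeds the nearest neighbor risk $E[2\eta(X)(1-\eta(X))]$.*

Taking $T=q=e^s$ in (4) shows, by (a), that $\Delta_c$ cannot be reduced either.

The distributions used for (a) give positive probability to a single finite value of $T(X)$. A margin condition of the kind introduced by Mammen and Tsybakov [8] limits such concentration.

**THEOREM 2.** *Let $\kappa>0$ and $c\ge e\kappa+(e-1)/4$. There is a randomized $c$-stable rule with limiting risk $R$ such that, for every distribution,*

$$R-R^*\le\frac{D^2}{2\kappa},\qquad D=\sup_{s\ge0}\bigl(P[\log T(X)\le s]-\kappa s\bigr).$$

*In particular, $R=R^*$ whenever*

$$P[\log T(X)\le s]\le\kappa s\quad\text{for all }s\ge0.\tag{7}$$

*If instead $c<\kappa$, every $c$-stable rule has $\limsup EL_n>R^*$ for some regular distribution satisfying (7).*

The rules constructed for Theorems 1 and 2 satisfy (2) for all distributions, regular or not. By (1), their deleted estimates converge to $R$ in probability and estimate $L_n$ with mean squared error at most $(1+6c)/n$.

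Without a restriction such as (7), allowing $c$ to depend on the distribution does not make consistency possible.

**THEOREM 3.** *If a symmetric rule has $L_n\to R^*$ in probability for every regular distribution, then $\limsup n\beta_n=\infty$ for some regular distribution. Conversely, if $a_n\to\infty$, there is a randomized symmetric rule with limiting risk $R^*$ such that, for all large $n$, $\beta_n\le a_n/n$ for every distribution.*

Symmetry is needed here. A consistent rule applied to only the first $\lfloor U+\log\log(n+15)\rfloor$ observations remains consistent and has $\beta_n=o(1/n)$.

The lower bounds cover both deterministic and randomized rules. We do not know whether deterministic rules attain them, or whether (6) can be achieved for all $R^*$ when $c<1$. The constructions refine a partition very slowly, and no rate for $L_n\to R$ is claimed.

**EXAMPLE 1.** Take the $k$-nearest neighbor rule with $k=2j-1\le n$ and a regular distribution. Its decision changes exactly when two things happen: the $2j$ nearest of $X_1,\dots,X_{n+1}$ have evenly divided labels, and $X_{n+1}$ is one of the $j$ among them whose label differs from that of the farthest. Given $X$, the indices of these $2j$ observations and the remaining observations, the $2j$ are independent and identically distributed. Hence

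$$(n+1)\beta_n\le j\binom{2j}j4^{-j},$$

with equality when $\eta\equiv\frac12$. The constant is $\frac12$ for $k=1$, is $\frac{15}{16}$ for $k=5$, and exceeds $1$ for $k\ge7$.

Thus Theorem 1(c) gives a rule with the same stability constant as the nearest neighbor rule and a limiting risk that is never larger. For small $R^*$ its worst bias is about $(R^*)^2/2$, against about $R^*$ for the nearest neighbor rule.

For a numerical comparison let $R^*=0.1$. The nearest neighbor risk can be $0.18$. The risk for $k=5$ exceeds $0.121$ when $\eta=0.3$ on a set of probability $\frac13$ and $\eta=0$ elsewhere. The best guarantee for a $1$-stable rule is $0.1+\Phi_1(0.1)\approx0.1029$.

**EXAMPLE 2.** Fix $A>0$ and $0<\alpha<1$, and consider the distributions with $P[\log T(X)\le s]\le As^\alpha$ for all $s$. They have $D\le A(A/\kappa)^{\alpha/(1-\alpha)}$, so Theorem 2 gives

$$R-R^*=O\bigl(c^{-(1+\alpha)/(1-\alpha)}\bigr)\qquad(c\to\infty)$$

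with a rule that does not depend on $A$ or $\alpha$. No $c$-stable rule improves on this order over the class. To see this, take $s=(A/(2c))^{1/(1-\alpha)}$ and $w=As^\alpha=2cs$ in (10) below.

The proofs rest on two lemmas, one for the lower bounds and one for the constructions. For the first, let $H$ have a continuous density supported in a ball $B$, and let $H_i$ be the distribution of a vector drawn from $H$ and labeled $i$. Let $Q$ be a regular distribution giving no mass to $B$. Fix $a>0$ and $T\ge1$ with $z=1-a-aT\ge0$, and set

$$\Pi(v_1,v_0)=\frac{av_1H_1+av_0H_0+zQ}{av_1+av_0+z}.$$

**LEMMA 1.** *Suppose a symmetric rule satisfies (2) for all $n$ at the distributions $\Pi(v,T)$ and $\Pi(T,v)$, $1\le v\le T$. Put $q=(1-a)/a$. Then, at one of $\Pi(1,T)$ and $\Pi(T,1)$,*

$$\limsup_n EL_n-R^*\ge\frac a2(T-1)\bigl(1-cG(T,q)\bigr).$$

**PROOF.** We differentiate along a mixture, as in the Margulis–Russo formula [11]. Mixtures are also used for stability lower bounds in [1].

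Let $\gamma_n(v_1,v_0)=P[\theta(n)=1\mid X\in B]$ under $\Pi(v_1,v_0)$. Given $X\in B$, the law of $X$ is always $H$. Write $\Pi(v,T)=uH_1+(1-u)Q'$, where $Q'$ does not depend on $v$ and

$$u=\frac v{q+v},\qquad v\frac{du}{dv}=u(1-u),\qquad w(v):=P[X\in B]=\frac{v+T}{q+v}.$$

Let $\sigma$ be the mean of $\theta(n+1)-\theta(n)$ when $X$ has law $H$, the first $n$ observations have law $\Pi(v,T)$, and the last has law $H_1$. Let $\tau$ be the same mean when the last has law $Q'$. Then

$$\gamma_{n+1}-\gamma_n=u\sigma+(1-u)\tau,\qquad u|\sigma|+(1-u)|\tau|\le\beta_n/w(v).$$

Now $\gamma_{n+1}$ is a polynomial in $u$. The product rule and symmetry give $d\gamma_{n+1}/du=(n+1)(\sigma-\tau)$. Since

$$2u(1-u)(\sigma-\tau)=[u\sigma-(1-u)\tau]+(1-2u)[u\sigma+(1-u)\tau],$$

we obtain

$$\frac{2v}{n+1}\frac{d\gamma_{n+1}}{dv}\le\frac c{(n+1)w(v)}+(1-2u)(\gamma_{n+1}-\gamma_n).\tag{8}$$

Sum (8) over $1\le n\le N$. The last term telescopes to a quantity at most $1$. Divide by $v$ and integrate, noting that

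$$\int_1^T\frac{dv}{v\,w(v)}=\int_1^T\frac{q+v}{v(v+T)}\,dv=G(T,q).\tag{9}$$

The result is

$$2\sum_{n=1}^N\frac{\gamma_{n+1}(T,T)-\gamma_{n+1}(1,T)}{n+1}\le cG(T,q)\sum_{n=1}^N\frac1{n+1}+\log T.$$

Interchanging the labels gives the same bound with numerator $\gamma_{n+1}(T,1)-\gamma_{n+1}(T,T)$. Adding the two bounds and letting $N\to\infty$ yields

$$\liminf_n[\gamma_n(T,1)-\gamma_n(1,T)]\le cG(T,q).$$

Finally, $EL_n-R^*$ is at least $a(T-1)\gamma_n(1,T)$ at $\Pi(1,T)$, and at least $a(T-1)(1-\gamma_n(T,1))$ at $\Pi(T,1)$. The sum of these has upper limit at least $a(T-1)(1-cG(T,q))$, which proves the lemma. ∎

For the second lemma, let $\nu$ denote the law of $T(X)$ on the compact space $[1,\infty]$, and give such laws the weak topology. A *profile* is a measurable function $g(T,\nu)$ with values in $[0,1]$ and $g(1,\nu)=0$. It describes an ideal classifier that chooses label $1$ with probability

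$$h(x)=\tfrac12\bigl[1+\operatorname{sgn}(2\eta(x)-1)\,g(T(x),\nu)\bigr].$$

The risk of this classifier is

$$R_g=R^*+\frac12\int\frac{T-1}{T+1}\bigl(1-g(T,\nu)\bigr)\,\nu(dT).$$

Let $p=(p_{i0},p_{i1})_{1\le i\le M}$ be an array of positive numbers, regarded as unnormalized masses of the two labels in $M$ cells. Let $\mu_i$ be the fraction of the total mass in cell $i$, and let $T_i$ be the ratio of its larger mass to its smaller one. Let $\nu_p$ put mass $\mu_i$ at $T_i$, and define

$$g_i(p)=\operatorname{sgn}(p_{i1}-p_{i0})\,g(T_i,\nu_p).$$

For a function $f$ of the array, put

$$V(f)=\frac12\sum_y p_y\left|\frac{\partial f}{\partial p_y}\right|,$$

where $y$ runs over the $2M$ pairs of a cell and a label.

**LEMMA 2.** *Suppose a profile satisfies the following conditions.*

(i) *For every $\nu$, the function $g$ is jointly continuous at $(T,\nu)$ for $\nu$-almost every $T$.*

(ii) *For every $M$, the $g_i$ are locally Lipschitz and $\sum_i\mu_iV(g_i)\le c$ for almost every $p$.*

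*Then some randomized symmetric rule has limiting risk $R_g$ and satisfies (2) for all $n$ and all distributions.*

**PROOF.** Choose nested finite partitions of $\mathbb R^m$ that generate the Borel sets. Consider the $k$th, and let it have $M$ cells. Let $\xi$ have a $C^\infty$ density with compact support in $(0,1/(2Mk))^{2M}$. For a probability vector $p$, possibly with zero entries, define

$$F_i(p)=(1-1/k)\,E\,g_i(p+\xi).$$

This function is smooth near the closed simplex, and its gradient may be computed under the expectation. Since $g_i$ is homogeneous of degree zero, $(p+\xi)\cdot\nabla g_i(p+\xi)=0$ almost surely. Hence, with $e_y$ a coordinate vector,

$$\nabla F_i(p)\cdot(e_y-p)=(1-1/k)\,E\bigl[\nabla g_i(p+\xi)\cdot(e_y+\xi)\bigr].$$

Also $p_{i0}+p_{i1}\le(1+1/k)\mu_i(p+\xi)$. By the triangle inequality and (ii),

$$\frac12\sum_i(p_{i0}+p_{i1})\sum_yp_y\,|\nabla F_i(p)\cdot(e_y-p)|\le(1-k^{-2})\,E\sum_i(\mu_iV(g_i))(p+\xi)\le(1-k^{-2})c.$$

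Now let $p$ be the true vector of cell and label probabilities, and let $\hat p_n$ be the empirical one. For $x$ in cell $i$, put

$$h_{k,n}(x)=\tfrac12[1+F_i(\hat p_n)],\qquad h_k(x)=\tfrac12[1+F_i(p)].$$

If the next observation has type $y$, then $\hat p_{n+1}-\hat p_n=(e_y-\hat p_n)/(n+1)$. Moreover $E\|\hat p_n-p\|_2\le n^{-1/2}$. Taylor's formula therefore gives a constant $C_k$, independent of the distribution, such that

$$(n+1)E|h_{k,n+1}(X)-h_{k,n}(X)|\le(1-k^{-2})c+C_kn^{-1/2},$$

$$E|h_{k,n}(X)-h_k(X)|\le C_kn^{-1/2}.$$

Let $\epsilon_k=c/(2k^2)$, and choose increasing integers $N_k$ with $C_kN_k^{-1/2}\le\epsilon_k$. Since $h_{1,n}\equiv\frac12$, we may take $C_1=0$ and $N_1=1$. For $n\ge N_k$, the two right-hand sides are at most $c-\epsilon_k$ and $\epsilon_k$.

We pass gradually from one partition to the next. Define a sequence $\lambda_n$ starting from $\lambda_1=1$. On reaching an integer $k$, it stays there until $n\ge N_{k+1}$. It then increases by steps $\lambda_{n+1}-\lambda_n=\epsilon_{k+1}/(n+1)$, the last being shortened to land on $k+1$. The harmonic series diverges, so $\lambda_n\to\infty$. For $k\le\lambda\le k+1$ set

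$$h_{\lambda,n}=(k+1-\lambda)h_{k,n}+(\lambda-k)h_{k+1,n},$$

and let $\theta(n)=1$ exactly when $U<h_{\lambda_n,n}(X)$.

This rule is symmetric, and it gives weight to the $j$th partition only when $n\ge N_j$. With $k=\lfloor\lambda_n\rfloor$,

$$\beta_n\le E|h_{\lambda_n,n+1}(X)-h_{\lambda_n,n}(X)|+\lambda_{n+1}-\lambda_n\le\frac{c-\epsilon_{k+1}}{n+1}+\frac{\epsilon_{k+1}}{n+1},$$

which is (2).

It remains to find the limiting risk. By martingale convergence, the probability of label $1$ given the cell of $X$ tends to $\eta(X)$ in mean as $k\to\infty$. Replacing $p$ by $p+\xi$ changes this conditional probability by at most $1/k$ in mean. It changes the normalized cell masses by at most $1/k$ in total variation. Thus, for any choice of the values of $\xi$, the perturbed conditional probability tends to $\eta(X)$ in mean and $\nu_{p+\xi}\to\nu$.

By (i) and bounded convergence, $E|h_k(X)-h(X)|\to0$. The sign causes no discontinuity because $g(1,\nu)=0$. Consequently

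$$E|L_n-R_g|\le E|h_{\lambda_n,n}(X)-h(X)|\to0.\qquad∎$$

In checking (ii), we use without further mention that two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree.

**PROOF OF THEOREM 1.** For (a), apply Lemma 1 with $a=r$, with $T$ the maximizer in (4), and with a $Q$ under which every label is $0$. Both $\Pi(1,T)$ and $\Pi(T,1)$ are regular and have Bayes risk $r$.

For (b) and (c), extend (3) to all $T,q\ge1$ by

$$G(T,q)=\int_1^T\frac{1+\max(1,qv/T)}{v(1+v)}\,dv,\qquad\text{and put}\quad J=\int_{\max(1,T/q)}^T\frac{dv}{1+v}.$$

Then $G$ is continuously differentiable, with partial derivatives given by

$$qG_q=\frac{qJ}T,\qquad TG_T=\frac{1+q}{1+T}-\frac{qJ}T.$$

We need three properties.

- **(G1)** $G\ge\log T$ when $q\ge T$, and $G>1$ when $T\ge5$. This follows from $G_q\ge0$, $G(T,T)=\log T$ and $G(T,1)=2\log(2T/(1+T))$.
- **(G2)** $G_T\ge1/(T(1+T))$ when $\min(T,q)\le e$. This follows from $J\le\frac T{1+T}\log\min(T,q)$.
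- **(G3)** $G\ge1$ when $\min(T,q)\ge e$. Indeed $G(T,q)\ge G(T,e)\ge G(e,e)=1$.

Our profiles depend on $\nu$ only through $q=(1-r)/r$, where $r=\int(1+T)^{-1}\nu(dT)$ is the Bayes risk. For an array,

$$q=\frac{\sum_i\max(p_{i0},p_{i1})}{\sum_i\min(p_{i0},p_{i1})},$$

so $V(\log q)=V(\log T_i)=1$ almost everywhere. It follows that, almost everywhere on the set where $G_T(T_i,q)\ge0$,

$$V\bigl(G(T_i,q)\bigr)\le T_iG_T+qG_q=\frac{1+q}{1+T_i}.$$

These bounds add up to exactly one:

$$\sum_i\mu_i\frac{1+q}{1+T_i}=(1+q)r=1.$$

For (b), take $g=\min(1,cG(T,q))$. Set $g=1$ if $T=\infty$, or if $q=\infty$ and $T>1$. By (G1), $g=1$ for $T\ge5$. Condition (i) follows, since $r$ is continuous in $\nu$ and $r=0$ only when $\nu$ is concentrated at $\infty$. Where $g<1$ we have $G<1$, so $G_T>0$ by (G3) and (G2). The last two displays then give (ii).

Lemma 2 now supplies a $c$-stable rule with $R=R_g$. If $r=0$, then $R=0$. Otherwise define

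$$\psi(T)=(T-1)(1-cG(T,q)),\qquad\tilde\nu(dT)=\frac{\nu(dT)}{r(1+T)}.$$

Then $\tilde\nu$ is a probability measure on $[1,\infty)$ with mean at most $q$, and $R-r=\frac r2\int\psi^+d\tilde\nu$. To obtain (6), we must show that $\int\psi^+d\tilde\nu\le\max_{[1,q]}\psi$. This is immediate if $\psi$ attains its maximum over $[1,\infty)$ within $[1,q]$, because $\psi(1)=0$. There are three cases.

*Case $q\ge e$.* By (G3), $\psi\le0$ on $[e,\infty)$, so the maximum is attained in $[1,q]$.

*Case $\frac73\le q<e$.* For $\frac73\le T\le5$, (G1) and (G2) give

$$G+(T-1)G_T\ge\log\frac73+\frac{(T-\frac73)+(T-1)}{T(1+T)}\ge\log\frac73+\frac16>1.$$

Thus $\psi'<0$ on $[\frac73,5]$, while $\psi<0$ beyond $5$. Again the maximum is attained in $[1,q]$.

*Case $q<\frac73$.* We show that $\psi$ is concave. For $T\ne q$, differentiation gives

$$-\frac{T^3}{cq}\psi''(T)=\Bigl(1+\frac1q\Bigr)W-\bigl[2J+T(T-1)J_T\bigr],\qquad W=\frac{T(3T+1)}{(1+T)^2}.$$

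If $T<q$, then $J\le(T-1)/2$ and $J_T=1/(1+T)$. The bracket is at most

$$\frac{T^2-1}T\cdot\frac{2T+1}{3T+1}\,W\le\frac{40}{21}\cdot\frac34\,W=\frac{10}7W.$$

If $T>q$, then

$$J=\log\frac{q(1+T)}{q+T}\le\frac{(q-1)T}{q+T},\qquad J_T=\frac{q-1}{(1+T)(q+T)},$$

and the bracket is at most $(q-1)W\le\frac43W$. Since $1+1/q>\frac{10}7$ and $\psi'$ is continuous, $\psi$ is concave.

If $\psi'(q)\le0$, its maximum is attained in $[1,q]$. If $\psi'(q)>0$, the tangent at $q$ is increasing and is at least $\psi(1)=0$ at $T=1$. It therefore dominates $\psi^+$. Integrating the tangent against $\tilde\nu$ gives $\int\psi^+d\tilde\nu\le\psi(q)$. This proves (b).

For (c), put $b=e^{1/c}$. Choose $q_0$ so large that $1+q_0\ge2(1+b)$ and that $cG(T,q_0)\ge1$ whenever $e\le T\le b$. Take

$$g=\min\bigl\{1,\ c\log T+c\log^+(q/q_0),\ c\max(\log T,G(T,q))\bigr\},$$

with the same conventions at infinity. We have $g\ge\min(1,c\log T)$, so $g=1$ for $T\ge b$ and (i) holds as before.

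On the set $q\le q_0$ we have $g=\min(1,c\log T)$, so $V(g_i)\le c$. Suppose $q>q_0$ and $|g_i|<1$. Then $T_i<b<q$, and by (G1) there are two possibilities:

- $|g_i|=c\log(T_iq/q_0)$, in which case $V(g_i)\le2c\le c(1+q)/(1+T_i)$.
- $|g_i|=cG(T_i,q)$, in which case $T_i<e$ by the choice of $q_0$. Then $G_T>0$, and again $V(g_i)\le c(1+q)/(1+T_i)$.

Thus (ii) holds and Lemma 2 applies.

Let $r_c=1/(1+q_0b)$. If $0<R^*\le r_c$, then $q\ge q_0b$, so $g=\min(1,cG)$ for $T<b$. Since $g=1$ for $T\ge b$ and $b<q$,

$$R-R^*\le\frac{R^*}2\max_{[1,b]}\psi\le\Phi_c(R^*).$$

If $R^*=0$, then $R=0$ as before. The bound $\Delta_c$ follows from $g\ge\min(1,c\log T)$ and the formula for $R_g$. When $c\ge\frac12$ we also have $g\ge\tanh(\frac12\log T)=(T-1)/(T+1)$, and this last profile has risk $E[2\eta(X)(1-\eta(X))]$. This proves (c). ∎

To verify (5), note that for $T\le q$ the integral for $G$ gives

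$$\frac{T-1}{rT(1+T)}\le G(T,q)\le\frac{T-1}{2r}.$$

In (4) only those $T$ with $cG<1$ matter. They satisfy $T<e^{1/c}$ by (G1), and hence $T-1=O(r)$. In this range $G=(1+O(r))(T-1)/(2r)$. Maximizing the resulting quadratic in $T-1$ gives (5).

**PROOF OF THEOREM 2.** Let $s>0$ and $0<w\le1$. In Lemma 1 take $T=e^s$ and $a=w/(1+T)$, and let every label under $Q$ be $0$. The function $w(v)$ in (9) is at least $w(1)=w$, so $G\le s/w$. Every $c$-stable rule therefore has

$$\limsup_nEL_n-R^*\ge\tfrac12(w-cs)\tanh(s/2)\tag{10}$$

for a regular distribution under which $\log T(X)$ equals $s$ with probability $w$ and is otherwise infinite. Taking $w=\kappa s\le1$ proves the last assertion.

For the construction, put $d=D/\kappa$, regarded as a function of $\nu$. Writing $s=\log T$, take

$$g=\min\{1,\log(1+s/d)\},$$

with $g=0$ when $s=0$ and $g=1$ when $d=0<s$.

Only $s\le1/\kappa$ matters in the supremum defining $D$. Suppose $\nu_k\to\nu$ and $\epsilon>0$. For large $k$, the two distribution functions of $\log T$ bound each other on this range, up to a shift of $\epsilon$ and an added $\epsilon$. Hence $d$ is continuous in $\nu$. The only discontinuity of $g$ is at $s=d=0$, and $d=0$ implies $\nu\{1\}=0$. This proves (i).

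For an array, write $s_i=\log T_i$ and $\mu(S)=\sum_{i\in S}\mu_i$. Then

$$d=\max\Bigl\{0,\ \max_{S\ne\emptyset}\bigl(\mu(S)/\kappa-\max_{i\in S}s_i\bigr)\Bigr\}.$$

Thus $d$ is locally Lipschitz. So is $g_i$, because $d+s_i\ge\mu_i/\kappa>0$. Since $V(\mu(S))=\mu(S)(1-\mu(S))\le\frac14$, we have $V(d)\le1+1/(4\kappa)$ almost everywhere.

Only cells with $s_i<(e-1)d$ contribute to (ii). For such a cell,

$$V(g_i)\le\frac1{d+s_i}+\Bigl(1+\frac1{4\kappa}\Bigr)\frac{s_i}{d(d+s_i)}\le\frac1d\Bigl(1+\frac{e-1}{4e\kappa}\Bigr).$$

By the definition of $d$, these cells have total mass at most $\kappa d+\kappa(e-1)d=e\kappa d$. Therefore $\sum_i\mu_iV(g_i)\le e\kappa+(e-1)/4$, and Lemma 2 applies.

If $d=0$, then $R_g=R^*$. Otherwise only the event $\log T(X)<(e-1)d$ contributes to $R_g-R^*$, and its probability is at most $e\kappa d$. On this event,

$$\tfrac12\tanh(s/2)\,(1-g)\le\frac s4\cdot\frac d{d+s}\le\frac{(e-1)d}{4e}.$$

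Hence $R_g-R^*\le(e-1)\kappa d^2/4\le D^2/(2\kappa)$. ∎

**PROOF OF THEOREM 3.** Place translates of $H$ on infinitely many disjoint balls whose centers tend to infinity. Each probability vector indexed by a ball and a label defines a regular distribution. These vectors form a complete metric space under the $\ell^1$ distance, and each $\beta_n$ is continuous on it.

Suppose $\sup_n(n+1)\beta_n$ is finite throughout this space. By Baire's theorem, (2) holds with a single $c$ on some nonempty open set. Choose a finitely supported $Q$ in that set, and a ball $B$ to which $Q$ gives no mass. For small enough $a$, all the distributions in Lemma 1 with $T\le2$ lie in the open set. Fix such an $a$, and take $T>1$ so close to $1$ that $cG(T,q)<1$. Lemma 1 gives a regular distribution with $\limsup EL_n>R^*$, contrary to consistency.

For the converse, repeat the construction of Lemma 2 with $\epsilon_k=1/k$, using the profile $\min(1,k\log T)$ on the $k$th partition. This profile satisfies (ii) with $c=k$, so the same estimates give $(n+1)\beta_n\le\lambda_n+3$ for every distribution. Choosing the $N_k$ large enough makes $\lambda_n+3\le a_n$ for all large $n$. On the event $\eta(X)\ne\frac12$, $h_k(X)$ converges in probability to the Bayes decision. Hence $E|L_n-R^*|\to0$. ∎
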